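\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\OABM}{\mathtt{OABM}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}

\begin{document}

\begin{center}
\Large
\textbf{A Short Proof of Model Selection Consistency for the\\ Outcome-Adjusted Balance Measure}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this article, we give an elementary proof of the theorem of \citet{zhao2021} that the outcome-adjusted balance measure selects the optimal generalized propensity score model with probability tending to one. The original proof goes through the limiting distribution of a matching estimator. Ours uses three observations instead. The longest run of untreated units in the sorted sample controls the matching error. The covariates of the untreated units supply noise that matching cannot cancel. Models with the same score can be compared term by term. No density is required of the scores. We also make explicit two nondegeneracy conditions that the original proof uses tacitly, and show by example that the theorem is false if either one is dropped.
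\end{abstract}

\section{Introduction}

Matching on the propensity score \citep{rosenbaum1983} is a standard way to remove confounding in observational studies. It extends to several treatment levels through the generalized propensity score (GPS) \citep{imbens2000,yang2016}. Covariates that predict the outcome are the useful ones to put in the score, and several selection methods exploit this \citep{caruana2015,shortreed2017}. \citet{zhao2021} rank candidate GPS models by a weighted sum of the covariate imbalances left after matching. Their main result, Theorem 1 of that paper, says that the model containing exactly the outcome predictors minimizes this sum in large samples.

Their proof, the only one we know, first shows that the imbalance of a balanced covariate is asymptotically normal. That step needs a martingale central limit theorem and three results of \citet{abadie2006,abadie2016}: moment bounds for the number of times a unit serves as a match, exact limits for weighted sums of these counts and their squares, and a rate for the matching bias. The proof then treats four kinds of misspecification, once for each of two measures of correlation.

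We show that the limiting distribution can be bypassed. It is enough to know that each imbalance converges in probability, and that it is unlikely to be much smaller than $N^{-1/2}$. The first fact follows from a union bound and Chebyshev's inequality. The second follows from the central limit theorem for independent variables, whatever the matches are. No result from the theory of matching estimators is imported, and one comparison covers all competing models and both parts of the theorem.

Consistency of nearest-neighbor matching is itself well known; see \citet{abadie2006}, and \citet{sharpnack2019} and \citet{guo2023} for arguments under weak regularity conditions. Finer analyses of matching on a scalar score appear in \citet{abadie2016}, \citet{he2023} and \citet{galvao2026}. We borrow from \citet{abadie2006} the split of a matching estimator into a sample average, a bias and a weighted sum of residuals. The logarithmic size of longest runs is classical \citep{erdos1970}. Our contribution is to reduce the selection theorem to estimates of this simple kind.

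One qualification is unavoidable. The theorem as printed omits two nondegeneracy conditions on which its proof relies, and without them it is false. We prove its full conclusion under the hypotheses that the original proof uses, several of them weakened.

Section \ref{sec2} fixes the setting. Section \ref{sec3} states two lemmas and defines the balance measure, and Section \ref{sec4} states the theorem. Section \ref{sec5} gives the counterexamples, and Section \ref{sec6} concludes. All proofs are in the Supplementary Material below.

\section{Background}\label{sec2}

\subsection{Setup}

We observe $N$ independent copies of $(\bm X,W,Y)$. Here $W$ is a treatment with at least two levels, $Y=Y(W)$ is the outcome, and $\bm X=(X^{(1)},\dots,X^{(d)})$ consists of covariates with finite variances. The balance measure is computed one level at a time, so fix a level $w$. Put $D=1\{W=w\}$, and call a unit \emph{treated} if $D=1$ and \emph{untreated} otherwise.

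\begin{Assumption}[Overlap]\label{overlap}
Almost surely, $0<\PP(D=1\mid\bm X)<1$.
\end{Assumption}

A \emph{candidate model} is a pair $p=(S,\pi)$, where $S\subseteq\{1,\dots,d\}$ lists the included covariates and the \emph{score} $\pi\in[0,1]$ is a fixed function of $\bm X^S$. The collection $\mathscr P$ of candidates is finite. The proof of \citet{zhao2021} treats the \emph{subset models}, whose scores are
\[
\pi_S=\PP(D=1\mid \bm X^S).
\]
We also allow scores of the wrong functional form.

\subsection{Matching on a candidate score}

List the units in increasing order of score, with ties in order of label. A \emph{run} is a maximal block of consecutive untreated units. A treated unit is its own match. An untreated unit is matched to whichever treated unit adjacent to its run has the closer score, taking the left one in a tie. Write $m(i)$ for the match of unit $i$.

This is nearest-neighbor matching with replacement, and the tie rules are irrelevant for a continuously distributed score. We disregard the event that no unit is treated, whose probability tends to zero. Set
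\[
R=1+\text{the length of the longest run}.
\]

\section{Model Selection}\label{sec3}

\subsection{Imbalance of the imputed covariates}

For a score $\pi$ and a covariate $X^{(j)}$, define the imbalance and its signed population counterpart by
\[
\Delta_j(\pi)=\Big|\frac1N\sum_{i=1}^N\big\{X^{(j)}_{m(i)}-X^{(j)}_i\big\}\Big|,
\qquad
b_j(\pi)=\E\mu_j(\pi)-\E X^{(j)},
\]
where $\mu_j(t)=\E\{X^{(j)}\mid D=1,\pi=t\}$.

\begin{Assumption}[Regularity]\label{regular}
For each candidate score and each $j$, the function $\mu_j$ is Lipschitz, and $\E\{(X^{(j)})^2\mid D=1,\pi\}\le M$ for a constant $M$.
\end{Assumption}

This weakens the regularity assumption in the supplement of \citet{zhao2021}, which also asks for moments of order above two and for a continuous score density on an interval. The next two lemmas hold under Assumptions \ref{overlap} and \ref{regular}.

\begin{lemma}\label{upper}
We have $\Delta_j(\pi)=|b_j(\pi)|+O_p(\sqrt{R/N})$ and $R=o_p(N)$. If $\PP(D=1\mid\bm X)$ is bounded away from zero, then $R=O_p(\log N)$.
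\end{lemma}

\begin{lemma}\label{lower}
If $X^{(j)}$ is not almost surely a function of $\pi$, then $1/\Delta_j(\pi)=O_p(\sqrt N)$.
\end{lemma}

\subsection{Types of covariates}

Let $\A=\mathcal C\cup\mathcal P$ index the predictors of $Y(w)$. It consists of the confounders $\mathcal C$ and the precision variables $\mathcal P$, the latter being independent of treatment given $\bm X^{\mathcal C}$. The covariates outside $\A$ are instruments or noise variables. The optimal model is $p^*=(\A,\pi^*)$ with $\pi^*=\pi_{\A}$. The conditional independence gives
\begin{equation}\label{same}
\pi_S=\pi^*\qquad\text{whenever }\mathcal C\subseteq S\subseteq\A.
\end{equation}

For $j\in\A$, conditioning first on $\bm X^{\A}$ shows that $\E(D\mid\pi^*)=\pi^*$ and $\E(DX^{(j)}\mid\pi^*)=\pi^*\E(X^{(j)}\mid\pi^*)$. Hence $\mu_j(\pi^*)=\E(X^{(j)}\mid\pi^*)$, which is the balancing property of \citet{rosenbaum1983}, and so
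\begin{equation}\label{balanced}
b_j(\pi^*)=0\qquad(j\in\A).
\end{equation}

\subsection{Outcome-adjusted balance measure}

Let $r_j\ge0$ be an empirical measure of association between $X^{(j)}$ and $Y$ at level $w$, and let $\delta>0$ be proportional to $N^{1/3}$. The measure of \citet{zhao2021} for $p=(S,\pi)$ is
\[
\OABM(p)=\sum_{j=1}^d\zeta_j(p)\,\Delta_j(\pi),
\qquad
\zeta_j(p)=\begin{cases}1/r_j,& j\in S,\\ \delta r_j,& j\notin S.\end{cases}
\]
We use the conventions $1/0=\infty$ and $\infty\cdot0=0$.

\section{Theoretical Properties}\label{sec4}

We first state the conditions left tacit in the original theorem.

\begin{Assumption}[Nondegeneracy]\label{nondeg}
Each candidate $(S,\pi)$ whose score is not almost surely equal to $\pi^*$ satisfies at least one of the following:

(a) for some $j\in S\setminus\A$, the covariate $X^{(j)}$ is not almost surely a function of $\pi$;

(b) for some $j\in\A$, $b_j(\pi)\ne0$.
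\end{Assumption}

This asks no more than the original proof does. By \eqref{same}, a subset model with a score other than $\pi^*$ either includes a covariate outside $\A$ or omits a confounder. In the first case, Parts 1 and 2 of that proof need the normal limit of the covariate's imbalance to have positive variance, which is (a). In the second case, its Part 4 takes the omitted confounder to remain unbalanced in mean, which is (b).

\begin{theorem}[Model selection consistency]\label{main}
Let $p^*\in\mathscr P$, and let Assumptions \ref{overlap}--\ref{nondeg} hold. Suppose that one of the following holds.

(i) $r_j=|\widehat\theta_j|$, where $\sqrt N(\widehat\theta_j-\theta_j)$ is asymptotically normal and $\theta_j$ is the effect of $X^{(j)}$ in a correctly specified model for $Y(w)$, so that $\theta_j\neq0$ exactly for $j\in\A$.

(ii) $r_j$ is the empirical ball correlation of $X^{(j)}$ and $Y$ given $W=w$, and its population value is positive for $j\in\A$ and zero for $j\notin\A$.

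\noindent Then
\[
\lim_{N\to\infty}\PP\big\{\OABM(p^*)\le\OABM(p)\text{ for all }p\in\mathscr P\big\}=1 .
\]
\end{theorem}

\begin{remark}
Conditions (i) and (ii) enter only through their consequence
\begin{equation}\label{rates}
r_j\pto\rho_j>0\quad(j\in\A),\qquad r_j=O_p(N^{-1/2})\quad(j\notin\A),
\end{equation}
where the $\rho_j$ are constants. In (ii), \citet{zhao2021} express negligible collider bias by saying that the population correlation is $o(1)$. For a fixed population this means zero. Their proof uses the hypothesis in the form $r_j=o_p(N^{-1/2})$ for $j\notin\A$, which \eqref{rates} also covers. Their unconfoundedness assumption gives the estimates a causal meaning and plays no further role here.
\end{remark}

\begin{remark}\label{auto}
For subset models with $S\subseteq\A$, Assumption \ref{nondeg} can be omitted in two situations, as shown in Section \ref{S3}. It holds automatically if $\pi^*$ is a strictly increasing function of a linear index in $\bm X^{\A}$, as in a binary logit or probit model. It is unnecessary if $r_j=o_p(N^{-1/2})$ for $j\notin\A$ and $\PP(D=1\mid\bm X)$ is bounded away from zero.
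\end{remark}

\section{Two Counterexamples}\label{sec5}

The following examples satisfy the stated hypotheses of Theorem 1(i) of \citet{zhao2021}, including the regularity conditions of their supplement. They are not used in the proof of Theorem \ref{main}.

In both, treatment is binary and $e=\PP(D=1\mid\bm X)$. Each potential outcome is the sum of the confounders and an independent standard normal error. We take $\delta=N^{1/3}$, and obtain $\widehat\theta$ by least squares, with an intercept, among the treated. Standardizing the covariates would change only constants. The calculations are in Section \ref{S4}.

\begin{example}[The score determines an instrument]\label{ex1}
Let $C$ and $V$ be independent and uniform on $[-1,1]$. The covariates are the confounder $C$ and the instrument $I=\max(V,0)$. Let $e=1/2+I/4$ when $I>0$, and $e=1/2-|C|/4$ when $I=0$. With probability tending to one, the subset model containing both covariates has a strictly smaller balance measure than $p^*$.
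\end{example}

\begin{example}[An omitted confounder is balanced in mean]\label{ex2}
Let the confounders $C_1,C_2$ and the instrument $I$ be independent and uniform on $[-1,1]$, and let $e=(3+C_1+|C_2|+I)/7$. With probability bounded away from zero, the subset model containing only $C_1$ has a strictly smaller balance measure than $p^*$.
\end{example}

\section{Discussion}\label{sec6}

The proof separates two reasons why the optimal model wins. A competitor with a different score has a balance measure that stays away from zero, while that of $p^*$ vanishes. A competitor with the same score has the same imbalances and pays at least as much for each of them. Any tuning sequence with $\delta\to\infty$ and $\delta=o(\sqrt N)$ serves both purposes.

The second comparison also repairs a step in the original proof of (i). For an omitted precision variable, Part 3 of that proof discards the instrument terms as $o_p(N^{-1/6})$. An omitted instrument is in general unbalanced, so its term has exact order $N^{-1/6}$, as in both examples. These terms are harmless because they are identical in the two models.

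As in the original proof, the scores here are fixed functions of the covariates. We make no claim about scores fitted on the same sample, or about the efficiency of the resulting treatment effect estimator.

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\begin{center}
\Large\textbf{Supplementary Material}
\end{center}

Sections \ref{S1} and \ref{S2} prove the lemmas and the theorem. Sections \ref{S3} and \ref{S4} verify Remark \ref{auto} and the examples.

\section{Notation and Standard Facts}\label{S1}

In proving the lemmas we drop the index $j$. We write $K_i=\#\{k:m(k)=i\}$, so that $\sum_iK_i=N$ and $K_i=0$ for untreated units.

We use Lindeberg's theorem \citep[Theorem 27.2]{billingsley1995} in the following form. Let $\xi_i$ be independent and centered, with $N^{-1}\sum_{i\le N}\E\xi_i^2\to\sigma^2>0$ and $N^{-1}\sum_{i\le N}\E[\xi_i^2 1\{|\xi_i|\ge\eta\sqrt N\}]\to0$ for every $\eta>0$. Then $N^{-1/2}\sum_{i\le N}\xi_i$ converges in law to $\mathcal N(0,\sigma^2)$. The limit is continuous, so the convergence is uniform over intervals.

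The empirical ball covariance of $n$ observations is consistent, and it is $O_p(n^{-1/2})$ when the population value is zero \citep{pan2020}. For completeness, here is a direct check. Let $Q$ be the law of $(X,Y)$. Given points $z=(x,y)$ and $z'=(x',y')$, let $A$ and $B$ be the closed intervals with centers $x,y$ and radii $|x'-x|,|y'-y|$, and put
\[
h(z,z')=Q(A\times B)-Q(A\times\mathbb R)\,Q(\mathbb R\times B).
\]
Then $\mathrm{BCov}(X,Y)=\|h\|_{L^2(Q\otimes Q)}$. Its empirical version $\|h_n\|_n$ replaces $Q$ by the empirical law, both in $h$ and in the norm. Conditionally on two sample points, each of the three proportions in $h_n$ has mean squared error $O(1/n)$, uniformly, so $\E\|h_n-h\|_n^2=O(1/n)$. Also $\|h\|_n^2$ is an average of a bounded function over pairs, with mean $\mathrm{BCov}^2+O(1/n)$ and variance $O(1/n)$. The triangle, Chebyshev and Markov inequalities give both claims. They carry over to the ball correlation, which divides by $\{\mathrm{BCov}(X,X)\,\mathrm{BCov}(Y,Y)\}^{1/2}$, a positive quantity for nonconstant variables.

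\section{Proofs}\label{S2}

\begin{proof}[Proof of Lemma \ref{upper}]
A treated unit serves only itself and the two adjacent runs. An untreated unit is matched within the score interval spanned by its run and the adjacent treated units, and these intervals have total length at most one. Therefore
\begin{equation}\label{runs}
\max_iK_i\le2R,\qquad \sum_i|\pi_{m(i)}-\pi_i|\le R.
\end{equation}
Now write
\[
\frac1N\sum_i\{X_{m(i)}-X_i\}
=\frac1N\sum_i\{\mu(\pi_i)-X_i\}
+\frac1N\sum_i\{\mu(\pi_{m(i)})-\mu(\pi_i)\}
+\frac1N\sum_iK_i\{X_i-\mu(\pi_i)\}.
\]
The first term is $b(\pi)+O_p(N^{-1/2})$. The second is $O(R/N)$, by \eqref{runs} and the Lipschitz condition. Given all scores and treatment indicators, the third is a sum of independent centered variables, with variance at most $MN^{-2}\sum_iK_i^2\le2MR/N$. Since $1\le R\le N$, the first claim follows.

Given the scores alone, the list is fixed and the $D_i$ are independent, with success probabilities $q_i=\PP(D_i=1\mid\pi_i)>0$. Fix $c\in(0,1)$ and delete the $n_c$ units with $q_i<c$. The probability that the remaining list has $k$ consecutive untreated units is at most $N(1-c)^k$. Hence
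\[
R\le n_c+O_p(\log N).
\]
Here $n_c/N\pto\PP(q_1<c)$, which tends to zero with $c$, so $R=o_p(N)$. If $\PP(D=1\mid\bm X)\ge c$, then $n_c=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lower}]
Let $\G$ be generated by $(\pi_i,D_i,D_iX_i)_{i\ge1}$. It determines the matches and the imputed values $X_{m(i)}$. With $\xi_i=X_i-\E(X_i\mid\G)$, we therefore have
\[
\sqrt N\,\Delta(\pi)=\Big|c_N-N^{-1/2}\sum_{i\le N}\xi_i\Big|
\]
for some $\G$-measurable $c_N$. Given $\G$, the $\xi_i$ are independent and centered. Moreover $\sigma^2=\E\xi_1^2$ is positive. Otherwise $X$ would equal a function of $\pi$ on $\{D=0\}$, and hence almost surely, because $\PP(D=0\mid\bm X)>0$.

By the strong law of large numbers, almost surely and for every integer $L\ge0$,
\[
\frac1N\sum_{i\le N}\E\big[\xi_i^2 1\{|\xi_i|\ge L\}\mid\G\big]\to\E\big[\xi_1^2 1\{|\xi_1|\ge L\}\big].
\]
Taking $L=0$, and then letting $L\to\infty$, verifies the two hypotheses of Lindeberg's theorem conditionally on $\G$. The normal limit gives each interval of length $2\varepsilon$ probability at most $\varepsilon/\sigma$. Uniformity over intervals and bounded convergence now yield
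\[
\limsup_{N\to\infty}\PP\{\sqrt N\,\Delta(\pi)\le\varepsilon\}\le\varepsilon/\sigma
\qquad\text{for every }\varepsilon>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Property \eqref{rates} is immediate under (i). Under (ii) it follows from Section \ref{S1}, applied to the treated units, whose proportion tends to $\PP(D=1)>0$.

By \eqref{rates}, $\delta r_j^2$ tends in probability to infinity for $j\in\A$ and to zero for $j\notin\A$. Thus, with probability tending to one, $p^*$ takes the smaller of the two possible weights in every coordinate:
\begin{equation}\label{cheap}
\zeta_j(p^*)=\min(1/r_j,\ \delta r_j)\le\zeta_j(p)\qquad\text{for all }j\text{ and }p.
\end{equation}
Lemma \ref{upper}, \eqref{balanced} and \eqref{rates} also give
\begin{equation}\label{small}
\OABM(p^*)=\sum_{j\in\A}\frac{\Delta_j(\pi^*)}{r_j}+\delta\sum_{j\notin\A}r_j\Delta_j(\pi^*)
=o_p(1)+O_p(\delta/\sqrt N)=o_p(1).
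\end{equation}
As $\mathscr P$ is finite, it suffices to compare $p^*$ with one candidate $p=(S,\pi)$ on the event \eqref{cheap}.

\medskip\noindent\textbf{Part 1: (The same score)}
If $\pi=\pi^*$ almost surely, the two models have the same matches and the same imbalances. Then \eqref{cheap} gives $\OABM(p^*)\le\OABM(p)$ term by term.

\medskip\noindent\textbf{Part 2: (A different score)}
Take $j$ from Assumption \ref{nondeg}. In case (a), $\zeta_j(p)=1/r_j$, and Lemma \ref{lower} gives
\[
r_j/\Delta_j(\pi)=O_p(N^{-1/2})\,O_p(N^{1/2})=O_p(1).
\]
In case (b), $\zeta_j(p)\ge\zeta_j(p^*)=1/r_j$, and Lemma \ref{upper} gives $r_j/\Delta_j(\pi)\pto\rho_j/|b_j(\pi)|<\infty$. In both cases $\Delta_j(\pi)/r_j$ is bounded away from zero in probability. By \eqref{small}, with probability tending to one,
\[
\OABM(p^*)<\Delta_j(\pi)/r_j\le\OABM(p).\qedhere
\]
\end{proof}

\section{Verification of Remark \ref{auto}}\label{S3}

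Let $p=(S,\pi_S)$ with $S\subseteq\A$, and suppose $\pi_S$ is not almost surely equal to $\pi^*$.

First let $\pi^*=F(U)$, with $U=\sum_{j\in\A}\beta_jX^{(j)}$ and $F$ strictly increasing. We have $\E(\pi^*\mid\pi_S)=\pi_S$ and, for $j\in\A$, $\mu_j(\pi_S)=\E(\pi^*X^{(j)}\mid\pi_S)/\pi_S$. Therefore
\[
\sum_{j\in\A}\beta_jb_j(\pi_S)=\E\big[\operatorname{cov}\{F(U),U\mid\pi_S\}/\pi_S\big].
\]
This is positive unless $U$ is a function of $\pi_S$, which would force $\pi^*=\pi_S$. So (b) holds.

In the second situation, Lemma \ref{upper} improves \eqref{small} to $\OABM(p^*)=o_p(N^{-1/6})$. Some $X^{(j)}$ with $j\in\A\setminus S$ is not a function of $\pi_S$, since otherwise $\bm X^S$ would determine $\bm X^{\A}$ and the scores would agree. Lemma \ref{lower} gives $1/\OABM(p)\le1/\{\delta r_j\Delta_j(\pi_S)\}=O_p(N^{1/6})$, so $p^*$ again wins with probability tending to one.

\section{Calculations for the Counterexamples}\label{S4}

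In both examples $e$ is bounded away from zero and one, so $R=O_p(\log N)$. For each confounder, $r_j\pto1$. Given the covariates and treatments, $\sqrt N r_I$ is the absolute value of a centered normal variable whose variance converges to a positive constant. In particular, $\sqrt N r_I$ and its reciprocal are both $O_p(1)$. Write $p$ for the competing model.

\medskip\noindent\textbf{Example \ref{ex1}.}
The score $e$ of $p$ is uniform on $[1/4,3/4]$, and $I=\max(4e-2,0)$. The score $\pi^*=9/16-|C|/8$ is also uniform. By symmetry $\mu_C=0$ for both scores. For $\pi^*$, the identity $\E(eI\mid C)=1/6$ gives $\mu_I(t)=1/(6t)$. The regularity conditions therefore hold.

By \eqref{runs}, $\Delta_I(e)\le4R/N$. Together with Lemma \ref{upper} for $C$, this gives
\[
\OABM(p)=O_p(N^{-1/2}\log N).
\]
On the other hand, $b_I(\pi^*)=\E(1/\pi^*)/6-1/4\ge8/27-1/4>0$. Hence $N^{1/6}\OABM(p^*)\ge\sqrt N r_I\,\Delta_I(\pi^*)$ is bounded away from zero in probability, and the claim follows.

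\medskip\noindent\textbf{Example \ref{ex2}.}
The score $\pi^*=(3+C_1+|C_2|)/7$ has a trapezoidal density, and the score $\pi=\E(\pi^*\mid C_1)=(7/2+C_1)/7$ of $p$ is uniform. For both scores, $\mu_{C_1}$ is continuous and piecewise linear, $\mu_{C_2}=0$, and $\mu_I(t)=1/(21t)$. The regularity conditions hold, and $b_{C_1}=b_{C_2}=0$ for both scores. Jensen's inequality gives
\[
\gamma=|b_I(\pi^*)|-|b_I(\pi)|=\{\E(1/\pi^*)-\E(1/\pi)\}/21>0.
\]

Next, $N\Delta_{C_2}(\pi)=|\sum_i(K_i-1)C_{2i}|$. Given the matches and the $|C_{2i}|$, the signs of the $C_{2i}$ are independent and fair. Thus the second moment of this sum is at most $\sum_i\E(K_i-1)^2$. This is $O(N)$, because the run on either side of a treated unit has length at least $k$ with probability at most $(6/7)^k$. So $\sqrt N\Delta_{C_2}(\pi)=O_p(1)$, and Lemma \ref{upper} yields
\[
N^{1/6}\{\OABM(p)-\OABM(p^*)\}=\sqrt N\,\Delta_{C_2}(\pi)-\gamma\sqrt N\,r_I+o_p(1).
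\]
Choose $L$ with $\PP\{\sqrt N\Delta_{C_2}(\pi)\le L\}\ge1/2$ for all large $N$. This event depends only on covariates and treatments. Given those, the probability that $\gamma\sqrt N r_I>L+1$ converges to a positive constant. Hence $\liminf_N\PP\{\OABM(p)<\OABM(p^*)\}>0$.

\end{document}
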